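# Freezing of Quotes in Zero Intelligence Models on a Fixed Tick Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order book model of Cont, Stoikov and Talreja is studied on a fixed grid of $n$ ticks, with unit orders, cancellation rates of order $\varepsilon\to0$ and $O(1/\varepsilon)$ initial orders. The placement rates are arbitrary and may be asymmetric, but are positive at distances one and two. It is shown that a two-sided Schur algorithm, applied to these rates, decides whether the quotes move. Suppose that it stops at a step $m\le n$. If both its outputs exceed one, the quotes are caught in a window of width exactly $m$. They stay there for a time exponential in $1/\varepsilon$, with explicit distributions. Otherwise, they reach an end of the grid in polynomial time from any position. In the bounded model of Smith et al., the latter case occurs exactly at the dimensionless tick sizes $2\sin(\pi/(4m+2))$. In the former case, the trapping becomes permanent when cancellations are absent, and L1 data from a trapped book say nothing about the rates beyond $m$ ticks.

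**Keywords:** Limit Order Market, Metastability, Tick Size, Schur Algorithm

## 1 Introduction

Zero intelligence (ZI) models describe a continuous double auction by Poisson flows of limit orders, market orders and cancellations. Šmíd (2015) placed several of them, including those of Smith et al. (2003) and Cont et al. (2010), in one setting with finitely many ticks. He estimated them from the best quotes and their volumes (L1 data). His estimators learn about the inside of the book from the moves of the quotes, and they are justified by ergodicity. Ergodicity, however, says neither how long one has to wait for the quotes to move nor how wide the spread is.

Little has been proved about these two questions when the queues are long. Abergel and Jedidi (2013) and Huang and Rosenbaum (2017) obtain diffusive price limits for related models, but with fixed parameters. Smith et al. (2003) use simulations and mean-field theory, and find the tick size to be mostly less important than the order size. Their mean-field theory, revised by Wakatsuki and Kanazawa (2025), lets the tick size vanish. The closest work is Radivojević et al. (2014), which treats uniform placement without cancellations. There, a comparison with the $M/M/1$ queue identifies the loads at which the price is caught between two adjacent ticks, and the price is observed to keep to a few values at intermediate loads.

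The present paper keeps the grid fixed and lets the cancellation rates, of order $\varepsilon$, tend to zero. Up to a change of the time unit, this is the limit of small order sizes. Orders are of unit size and are placed relative to the opposite quote, with rates positive at least at distances one and two. An explicit recursion produces from the rates an integer $m$ and two numbers $u_m,v_m$. For grids with at least $m$ ticks and initial books with $O(1/\varepsilon)$ orders, the following dichotomy is proved.

- If $u_m>1$ and $v_m>1$, every window of width $m$ can trap the quotes for an exponentially long time, and one of the traps is entered in polynomial time. The distributions of the bid and the ask in the trap, and hence the mean spread, are computed.
- In all the other cases, including the critical ones, the quotes reach an end of the grid in polynomial time from any position.

In the symmetric model, freezing is thus the rule, and it fails only along a sequence of "resonant" parameter values. For the model of Smith et al., this makes the mobility of the price a strongly non-monotone function of the tick size.

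Some ideas are borrowed. In the model of Luckock (2003), where orders are placed independently of the quotes, trading concentrates in a deterministic window; see Kelly and Yudovina (2018) and Swart (2018). Our balance equations are analogues of Luckock's. The use of linear functionals with a prescribed drift, and of a Lyapunov function built from two of them, follows Swart. The recursion is a two-sided form of the algorithm of Schur (1917), with polynomials of the kind studied by Baxter (1961). Trapping intervals whose length changes along a sequence of critical values are known for self-interacting random walks (Erschler et al. 2012; Kious 2016). The link between order books and Schur's algorithm, and the dichotomy, appear to be new.

Section 2 defines the model and the recursion, Section 3 states the results, and Section 4 concludes. The algebraic part of the proofs is in Appendix A and the probabilistic part in Appendices B and C.

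## 2 Zero Intelligence Model

### 2.1 Definition

The state is $\Xi_t=(A_t,B_t)$, where $A^p_t$ and $B^p_t$ are the numbers of sell and buy limit orders at price $p\in\{1,\dots,n\}$. The ask $a_t$ is the lowest price of a sell order, or $n+1$ if there is none. The bid $b_t<a_t$ is the highest price of a buy order, or $0$ if there is none. The process is a Markov chain with the following events.

| event | intensity |
|---|---|
| sell limit order at $p$, $b<p\le n$ | $\kappa_{p-b}$ |
| buy limit order at $q$, $1\le q<a$ | $\lambda_{a-q}$ |
| buy market order, removing one order at $a$ if $a\le n$ | $\theta$ |
| sell market order, removing one order at $b$ if $b\ge1$ | $\vartheta$ |
| cancellation of a sell order at $p$ | $\varepsilon\rho(a,b,p)A^p$ |
| cancellation of a buy order at $q$ | $\varepsilon\sigma(a,b,q)B^q$ |

Throughout the paper, $\kappa_d,\lambda_d\ge0$ for $d\ge1$, and
$$
\theta,\ \vartheta,\ \kappa_1,\ \kappa_2,\ \lambda_1,\ \lambda_2>0,\qquad 0<\rho_-\le\rho,\sigma\le\rho_+<\infty .
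$$
Only $\varepsilon\ge 0$ varies. The total number of orders is denoted by $|\Xi|$.

### 2.2 Relation to Existing Models

The model is a special case of the ZI setting of Šmíd (2015), so it is ergodic for $\varepsilon>0$ by his Proposition 2.1. It contains the model of Cont et al. (2010), where $\kappa=\lambda$ and $\theta=\vartheta$.

If, in addition, $\kappa_d\equiv\kappa$ and $\rho=\sigma$ is constant, it is the bounded version of Smith et al. (2003). Their dimensionless tick size is then $h=\kappa/\theta$, and their granularity is $\varepsilon\rho/\theta$.

### 2.3 Loads

Consider the formal power series
$$
K_1(z)=\frac1\theta\sum_{d\ge1}\kappa_dz^{d-1},\qquad L_1(z)=\frac1\vartheta\sum_{d\ge1}\lambda_dz^{d-1}.
$$
Put $u_j=K_j(0)$ and $v_j=L_j(0)$. As long as $u_j<1$ and $v_j<1$, continue by
$$
K_{j+1}=\frac{1-v_j}{1-u_j}\cdot\frac{K_j-u_j}{z(1-v_jK_j)},\qquad
L_{j+1}=\frac{1-u_j}{1-v_j}\cdot\frac{L_j-v_j}{z(1-u_jL_j)}.
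\tag{1}
$$
Let $m\le\infty$ be the first $j$ with $\max(u_j,v_j)\ge1$.

The *loads* $u_j,v_j$ depend only on $\theta,\vartheta$ and on $\kappa_d,\lambda_d$ with $d\le j$. For instance,
$$
u_1=\frac{\kappa_1}{\theta},\qquad u_2=\frac{\kappa_2}{\theta}\cdot\frac{1-v_1}{(1-u_1)(1-u_1v_1)}.
$$
To interpret them, imagine a long buy queue and a long sell queue $j$ ticks apart. The ticks in between absorb a part of the order flow. Lemma A.2 will show that $u_j-1$ is proportional to the remaining net inflow into the sell queue, and $v_j-1$ to that into the buy queue.

We also need pairs of polynomials. Put $X_0=(1,0)$, $X_0'=(0,1)$ and
$$
W_j=X_{j-1}+u_jX'_{j-1},\qquad W'_j=z\,(X'_{j-1}+v_jX_{j-1})\qquad(1\le j\le m),
$$
$$
X_j=\frac{W_j}{1-u_j},\qquad X'_j=\frac{W'_j}{1-v_j}\qquad(1\le j<m).
$$
For $m<\infty$, define probability vectors $\beta,\alpha$ by
$$
\Big(\sum_{i=0}^{m-1}\beta_iz^i,\ \sum_{i=0}^{m-1}\alpha_iz^i\Big)=\text{const}\cdot(X_{m-1}+X'_{m-1}).
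\tag{2}
$$
By Lemma A.1, the coefficients are positive and one constant normalises both vectors.

## 3 Motion of the Quotes

### 3.1 Small Cancellation Rates

We say that the quotes *are in* $[l,r]$ if $l\le b<a\le r$.

**Theorem 3.1.** *Let $m\le n$ and $M_0>0$. There are $c,C>0$, independent of $\varepsilon$, such that the following holds as $\varepsilon\downarrow0$, uniformly over initial states with $|\Xi_0|\le M_0/\varepsilon$.*

*(i) Let $u_m>1$ and $v_m>1$.*

- *(a) Suppose that $a_0-b_0=m$ and that each non-empty side of the book has at least $k$ orders at its quote. Then the quotes leave $[b_0,a_0]$ before time $e^{c/\varepsilon}$ with probability at most $2e^{-ck}+e^{-c/\varepsilon}$.*
- *(b) There is a random $l$ such that, with probability tending to one, the quotes are in $[l,l+m]$ throughout the period $[\varepsilon^{-C},e^{c/\varepsilon}]$. The fractions of this period during which $b=l+i$ and $a=l+1+i$ converge in probability to $\beta_i$ and $\alpha_i$, respectively.*
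- *(c) With probability tending to one, the book is empty at some time before $e^{C/\varepsilon}$.*

*(ii) If $u_m\le1\le v_m$, the bid reaches $n$ before time $\varepsilon^{-C}$ with probability tending to one. If $v_m\le1\le u_m$, the ask reaches $1$ before time $\varepsilon^{-C}$ with probability tending to one.*

*Proof.* See Appendix B. ∎

Since $\max(u_m,v_m)\ge1$, cases (i) and (ii) are exhaustive. If $u_m=v_m=1$, both assertions of (ii) apply, so the quotes cross the whole grid in polynomial time.

**Example 3.2.** In the model of Smith et al., $K_1=L_1=h/(1-z)$. If $h>1$, then $m=1$ and (i) applies. Otherwise write $h=2\sin(\omega/2)$ with $0<\omega\le\pi/3$. The identity $\cos(x+\omega)\cos(x-\omega)=\cos^2x-\sin^2\omega$ and induction give
$$
K_j(z)=\frac{\sin\omega}{\cos((j-\frac12)\omega)-z\cos((j-\frac32)\omega)},\qquad u_j=v_j=\frac{\sin\omega}{\cos((j-\frac12)\omega)}.
$$
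Hence $m$ is the first $j$ with $(2j+1)\omega\ge\pi$, and $u_m=1$ exactly in the case of equality. Put
$$
h_j=2\sin\frac{\pi}{4j+2},\qquad (h_1,h_2,h_3,h_4)\approx(1,\ 0.618,\ 0.445,\ 0.347).
$$
For $h_m<h<h_{m-1}$ and $m\le n$, the quotes freeze in a window of width $m$ for an exponentially long time. At each of $h_1,\dots,h_n$, they cross the grid in polynomial time.

**Corollary 3.3.** *In case (i), the stationary mean spread converges to $1+\sum_i i(\alpha_i-\beta_i)$ as $\varepsilon\downarrow0$.*

*Proof.* The process $|\Xi|$ is dominated by an immigration and death process whose stationary law is Poisson with mean $O(1/\varepsilon)$. For large $M_0$, a stationary initial state therefore satisfies $|\Xi_0|\le M_0/\varepsilon$ with probability tending to one. The spread is bounded, and its stationary mean equals its expected time average, so (b) applies. ∎

*Remark 1.* In the symmetric model, $u_j=v_j$ are the classical Schur parameters of $K_1$. Let $T_j$ be the lower triangular Toeplitz matrix with first column $(\kappa_1,\dots,\kappa_j)$. By the criterion of Schur (1917), $m$ is the first $j$ with $\|T_j\|\ge\theta$ in the spectral norm, and $u_m=1$ if and only if $\|T_m\|=\theta$. Now $\|T_j\|\uparrow\sum_d\kappa_d$. So if $\sum_d\kappa_d>\theta$ and the grid is large enough, the quotes freeze unless $\theta$ is one of the numbers $\|T_j\|$.

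*Remark 2.* The conditions of case (i) are open in the parameters. A frozen market thus stays frozen under a permanent imbalance of market orders, provided that the imbalance is small enough.

*Remark 3.* The assumption $m\le n$ excludes only thin books. If $m>n$, inequality (B.5) holds for the window $[0,n+1]$, so by Foster's criterion the book is ergodic even for $\varepsilon=0$.

### 3.2 No Cancellations

**Theorem 3.4.** *Let $\varepsilon=0$, $m\le n$, $u_m>1$ and $v_m>1$. From any initial state, there is almost surely a random $l$ with*
$$
\liminf_{t\to\infty}b_t=l,\qquad\limsup_{t\to\infty}a_t=l+m .
$$
*The long-run fractions of time during which $b=l+i$ and $a=l+1+i$ are almost surely $\beta_i$ and $\alpha_i$.*

*Proof.* See Appendix C. ∎

### 3.3 Consequences for L1 Data

**Corollary 3.5.** *Assume the situation of Theorem 3.1 (i)(a). Consider any other ZI model in the sense of Šmíd (2015) with the same grid and initial state. Suppose that, whenever $a-b\le m$, it has our intensities of market orders, and of arrivals and cancellations within $m$ ticks of the opposite quote. Then the laws of the two L1 processes on $[0,e^{c/\varepsilon}]$ differ in total variation by at most $2e^{-ck}+e^{-c/\varepsilon}$.*

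*Proof.* Until the quotes leave $[b_0,a_0]$, the orders in this interval evolve autonomously, with the same intensities in both models, and they determine the L1 process. Couple them to coincide and use (a). ∎

Thus, although the model is ergodic, an exponentially long L1 sample may be needed to detect any change in the rates beyond distance $m$.

## 4 Conclusions

For ZI models with placement relative to the opposite quote and $m\le n$, recursion (1) separates exponentially long freezing from motion in polynomial time. In the frozen case, it also gives the width of the trading window and the distributions of the quotes. None of these depends on the shape of the cancellation rates.

The constants $c$ and $C$ were not identified, and they may depend on $n$. Unbounded grids, non-unit orders and placement relative to the quote on the same side are not covered by the theorems.

## Appendix A. Linear Functionals of the Book

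Let $W=(P,Q)$ be a pair of polynomials with coefficients $P_i,Q_i$, taken to be zero for $i<0$. Put
$$
DW=Q(1)-P(1),\qquad EW=Q-K_1(z)P,\qquad E'W=P-L_1(1/z)Q .
$$
Let $\mathcal E_j$ be the space of pairs of degree at most $j$ such that $z^j$ divides $EW$ and $E'W$ contains no positive power of $z$.

**Lemma A.1.** *(i) For $1\le j\le m$, we have $W_j\in\mathcal E_j$ and $DW_j=u_j-1$. In both components of $W_j$ and of $W'_j/z$, the coefficients of $1,z,\dots,z^{j-1}$ are positive and the others vanish.*

*(ii) For $0\le j<m$, the pairs $X_j,X'_j$ form a basis of $\mathcal E_j$, with $DX_j=-1$ and $DX'_j=1$.*

*Proof.* By induction, $K_j$ and $L_j$ have non-negative coefficients, the first two being positive. Indeed, for $j<m$ we have $u_jv_j<1$, so the series $1/(1-v_jK_j)$ has this property, and $(K_j-u_j)/z$ has a positive constant term. The same applies to $L_j$. Thus $u_j,v_j>0$. The assertions about coefficients and about $D$ now follow by induction, starting from $W_1=(1,u_1)$ and $W'_1=z(v_1,1)$.

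Next we claim that, for $0\le j<m$, the pairs $X_j,X_j'$ lie in $\mathcal E_j$, the coefficient of $z^j$ in $EX'_j$ is positive, and
$$
EX_j=-K_{j+1}(z)\,EX'_j,\qquad E'X'_j=-L_{j+1}(1/z)\,E'X_j.
\tag{A.1}
$$
This is clear for $j=0$. If it holds for $j-1$, where $j\le m$, then
$$
\begin{aligned}
EW_j&=(u_j-K_j(z))\,EX'_{j-1},& EW'_j&=z(1-v_jK_j(z))\,EX'_{j-1},\\
E'W_j&=(1-u_jL_j(1/z))\,E'X_{j-1},& E'W'_j&=z(v_j-L_j(1/z))\,E'X_{j-1}.
\end{aligned}
$$
Hence $W_j,W'_j\in\mathcal E_j$. For $j<m$, the claim follows from (1) and $u_jv_j<1$.

It remains to show that $X_j,X'_j$, which are clearly independent, span $\mathcal E_j$. This is obvious for $j=0$. Let $1\le j<m$ and $W=(P,Q)\in\mathcal E_j$. After subtracting multiples of $X_j$ and $X'_j$, we may assume $P_0=Q_j=0$. The coefficient of $z^j$ in $E'W$ vanishes, so $P_j=0$ and $W\in\mathcal E_{j-1}$. By induction and $P_0=0$, the pair $W$ is a multiple of $X'_{j-1}$. Since $z^j$ divides $EW$ but not $EX'_{j-1}$, we get $W=0$. ∎

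Let $G$ be the generator of $\Xi$, and $G_0$ the generator for $\varepsilon=0$. For a pair $W=(P,Q)$ and an integer $r$, define
$$
f(p)=\frac1\theta\sum_{i\le r-p}P_i,\qquad g(q)=\frac1\vartheta\sum_{i\ge r-q}Q_i,\qquad F_{W,r}=\sum_pf(p)A^p-\sum_qg(q)B^q .
$$
In all the cases used below, $f$ vanishes above $n$ and $g$ vanishes below $1$. Then
$$
G_0F_{W,r}=\Phi(b)-\Psi(a),
$$
where
$$
\Phi(b)=\sum_{d\ge1}\kappa_df(b+d)+\vartheta g(b),\qquad\Psi(a)=\sum_{d\ge1}\lambda_dg(a-d)+\theta f(a).
$$
Writing $[z^i]$ for a coefficient, we have
$$
\begin{aligned}
\Phi(r-i)-\Phi(r-i-1)&=Q_i-\theta^{-1}\sum_d\kappa_dP_{i+1-d}=[z^i]EW,\\
\Psi(r-i)-\Psi(r-i+1)&=P_i-\vartheta^{-1}\sum_d\lambda_dQ_{i-1+d}=[z^i]E'W.
\end{aligned}
\tag{A.2}
$$
If $W\in\mathcal E_j$, then $\Phi(r)=Q(1)$ and $\Psi(r-j)=P(1)$. Therefore
$$
\Phi=Q(1)\ \text{ on }[r-j,r],\qquad\Psi=P(1)\ \text{ on }(-\infty,r].
\tag{A.3}
$$

A *window* is an integer interval $[l,r]\subseteq[0,n+1]$ whose width $j=r-l$ satisfies $1\le j\le m$. Prices strictly between $l$ and $r$ are *interior*, and $N$ is the number of orders at interior prices.

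**Lemma A.2.** *For a window with $r\le n$, put $Y=F_{W_j,r}$ and $w=f(r)>0$.*

*(i) Sell orders have weight at least $w$ in $Y$ at prices $p\le r$, and zero above $r$. Buy orders have non-positive weights, which are zero at prices $q\le l$. In particular, $Y\le0$ if $a>r$, and $Y=wA^r+O(N)$ if the quotes are in the window.*

*(ii) $G_0Y\ge u_j-1$ whenever $a\le r$, with equality if the quotes are in the window.*

*Proof.* Part (i) follows from Lemma A.1, and the equality in (ii) from (A.3). For $i\ge j$, we have $Q_i=0$, so $[z^i]EW_j\le0$. By (A.2), $\Phi(b)\ge Q(1)$ for $b<l$, which gives the inequality. ∎

Reflecting the price axis interchanges the two sides of the book, and $u_j$ with $v_j$. For a window with $l\ge1$, it yields a functional $Y'$ with the mirror properties. In particular, buy orders have non-negative weights in $Y'$, sell orders have non-positive weights, and $Y'\le0$ if $b<l$.

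**Lemma A.3.** *For a window with $j\ge2$, put $U=F_{X_{j-1},r-1}$ and $U'=-F_{X'_{j-1},r}$. While the quotes are in the window, and in the state in which they leave it, $U$ and $U'$ depend only on interior orders, and $\max(U,U')\ge cN$ for some $c>0$. While the quotes are in the window,*
$$
G_0U=-1\text{ if }a<r,\quad U\le0\text{ if }a=r;\qquad G_0U'=-1\text{ if }b>l,\quad U'\le0\text{ if }b=l .
$$

*Proof.* In the states considered, there are no sell orders at prices $\le l$ and no buy orders at prices $\ge r$. By Lemma A.1, the weights of both functionals vanish for sell orders at prices $\ge r$ and for buy orders at prices $\le l$. Together with the signs of the weights and (A.3), this proves everything except the lower bound.

Let $(\bar P,\bar Q)$ and $(\bar P',\bar Q')$ be the values of $X_{j-1}$ and $X'_{j-1}$ at $z=1$. Since $\bar P=\bar Q+1$ and $\bar Q'=\bar P'+1$, the number $\Delta=\bar P\bar Q'-\bar P'\bar Q$ is positive. Write
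$$
(\bar P'+\bar Q')\,U+(\bar P+\bar Q)\,U'=\sum_px(p)A^p+\sum_qy(q)B^q .
$$
It suffices to show that $x,y>0$ at interior prices. By (A.3), for interior $p$ and $q$,
$$
\theta x(p)=\Delta+\sum_{l<q<p}\lambda_{p-q}\,y(q),\qquad\vartheta y(q)=\Delta+\sum_{q<p<r}\kappa_{p-q}\,x(p).
$$
For the vector $\xi=(x,y)$, these equations say that $\xi>H\xi$ in every coordinate, where $H$ is a non-negative matrix.

Now take $W_j=(P,Q)$ and define $\xi^*=(x^*,y^*)$ by $x^*(p)=P_{r-p}/\theta$ and $y^*(q)=Q_{r-1-q}/\vartheta$. This vector is positive at interior prices. The equations $[z^{r-p}]E'W_j=0$ and $[z^{r-1-q}]EW_j=0$ read
$$
\theta x^*(p)=\sum_d\lambda_dy^*(p-d),\qquad\vartheta y^*(q)=\sum_d\kappa_dx^*(q+d).
$$
Dropping the terms at non-interior prices gives $\xi^*\ge H\xi^*$.

Suppose that $\min_i\xi_i/\xi_i^*=-\mu\le0$. At a minimising coordinate,
$$
\xi_i>(H\xi)_i\ge-\mu(H\xi^*)_i\ge-\mu\xi^*_i=\xi_i ,
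$$
a contradiction. ∎

**Lemma A.4.** *For $m<\infty$, the linear system*
$$
\begin{gathered}
\theta\alpha_i=\sum_{k=0}^{i}\kappa_{i+1-k}\beta_k\quad(0\le i\le m-2),\qquad
\vartheta\beta_i=\sum_{k=i}^{m-1}\lambda_{k+1-i}\alpha_k\quad(1\le i\le m-1),\\
\sum_i\alpha_i=\sum_i\beta_i=1
\end{gathered}
\tag{A.4}
$$
*is non-singular, and its solution is (2).*

*Proof.* The first line says that the pair of generating polynomials of $(\beta,\alpha)$ lies in $\mathcal E_{m-1}$. The second implies that $D$ vanishes on this pair. By Lemma A.1 (ii), the square system (A.4) therefore has the single solution (2). ∎

## Appendix B. Proof of Theorem 3.1

Below, $\varepsilon$ is small, and $c,C$ are positive constants which may change from line to line. They depend neither on $\varepsilon$ nor on the state. We shall repeatedly use the maximal inequality for supermartingales: if $F\ge0$ and $GF\le C_0$ before a stopping time $S$, where $C_0\ge0$, then
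$$
\mathbb P\Big[\sup_{s\le t\wedge S}F(\Xi_s)\ge x\Big]\le\frac{F(\Xi_0)+C_0t}{x}.
\tag{B.1}
$$

Put $\Lambda=\sum_{d\le n}(\kappa_d+\lambda_d)$ and $M=1+\max(M_0,e\Lambda/\rho_-)$. Let $\zeta$ be the first time at which $|\Xi|>M/\varepsilon$. We have
$$
Ge^{|\Xi|}\le(1-e^{-1})\,(e\Lambda-\varepsilon\rho_-|\Xi|)\,e^{|\Xi|}\le Ce^{(M-1)/\varepsilon}.
$$
Hence, for $|\Xi_0|\le M_0/\varepsilon$,
$$
\mathbb P[\zeta\le t]\le C(1+t)e^{-1/\varepsilon}.
\tag{B.2}
$$
The lemmas below concern arbitrary initial states with $|\Xi_0|\le M/\varepsilon$.

Before $\zeta$, the total jump rate is bounded by a constant. So each of our linear functionals $F$ satisfies
$$
Ge^{\eta F}\le e^{\eta F}(\eta\,GF+C\eta^2),\qquad|\eta|\le1 .
\tag{B.3}
$$
Moreover, while the quotes are in a window, Lemma A.2 gives $Y_+=wA^r+O(N)$, and so
$$
u_j-1-\varepsilon\rho_+Y_+-C\varepsilon N\ \le\ GY\ \le\ u_j-1-\varepsilon\rho_-Y_++C\varepsilon N .
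\tag{B.4}
$$
The same holds for $Y'$ with $v_j$.

For a window containing the initial quotes, let $\tau$ be the time at which they leave it, and put
$$
\tau_x=\tau\wedge\zeta\wedge\inf\{t:N_t\ge x\}.
$$

**Lemma B.1.** *There is $c_0>0$ such that, for $0<x\le c_0/\varepsilon$,*
$$
\mathbb P[\tau_x\le t,\ N_{\tau_x}\ge x]\le C(e^{CN_0}+t)e^{-cx},\qquad
\mathbb E\int_0^{t\wedge\tau_x}N_s\,ds\le C(e^{CN_0}+t).
$$
*For $\varepsilon=0$, this holds for all $x>0$, with $\zeta=\infty$.*

*Proof.* If $j=1$, then $N=0$, so let $j\ge2$. Cancellations change the drifts of $U$ and $U'$ by at most $C\varepsilon N$. For small $c_0$, this is at most $1/2$ before $\tau_x$.

Fix a small $\eta>0$. If $a<r$, Lemma A.3 and (B.3) give $Ge^{\eta U}\le-ce^{\eta U}$. If $a=r$, then $U\le0$, so both $e^{\eta U}$ and $Ge^{\eta U}$ are bounded. The same applies to $U'$. Thus $V=e^{\eta U}+e^{\eta U'}$ satisfies
$$
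GV\le C-cV\ \text{ before }\tau_x,\qquad e^{cN}\le V\le2e^{CN}\ \text{ up to }\tau_x .
\tag{B.5}
$$
Apply (B.1) and Dynkin's formula. ∎

**Lemma B.2.** *Let $u_m,v_m>1$, and let the initial quotes and their queues be as in Theorem 3.1 (i)(a). For the window $[b_0,a_0]$, small enough $c_0$ and $x=c_0/\varepsilon$,*
$$
\mathbb P[\tau_x\le t,\ \tau_x<\zeta]\le2e^{-ck}+C(1+t)e^{-c/\varepsilon}.
$$

*Proof.* An upward exit is possible only if $r\le n$. In that case $Y_0\ge wk$. By (B.4), we can choose $c_0$ so that $GY\ge(u_m-1)/2$ whenever $N\le x$ and $Y\le x$. For small $\eta>0$, (B.3) then gives $Ge^{-\eta Y}\le0$ if $Y\le x$, and $Ge^{-\eta Y}\le Ce^{-\eta x}$ otherwise.

At an upward exit, $e^{-\eta Y}\ge1$. By (B.1), such an exit occurs by time $t\wedge\tau_x$ with probability at most $e^{-\eta wk}+Cte^{-\eta x}$. Downward exits are symmetric, and Lemma B.1 bounds the probability that $N$ reaches $x$. ∎

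Call a set of states *accessible* from a given state if, with probability at least $\varepsilon^C$, either the set is hit or $\zeta$ occurs within time $\varepsilon^{-C}$. Three facts will be used.

1. By the strong Markov property, a bounded number of accessible steps can be concatenated.
2. Any prescribed feasible sequence of $k$ orders, with intensities among $\theta,\vartheta,\kappa_1,\kappa_2,\lambda_1,\lambda_2$, can be *forced*. That is, with probability at least $c^k$, within time $k$ either they are the next $k$ events or $\zeta$ occurs. For $k=O(\log(1/\varepsilon))$, the resulting state is accessible.
3. If a set is accessible from every state with $|\Xi|\le M/\varepsilon$, and $|\Xi_0|\le M_0/\varepsilon$, then it is hit before $\zeta$ and before a time $\varepsilon^{-C'}$ with probability tending to one. To see this, make $\lceil\varepsilon^{-C-1}\rceil$ successive attempts and use (B.2).

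Put $k_\varepsilon=\lceil\log(1/\varepsilon)\rceil$. Let $\mathcal T$ be the set of states with spread $m$ in which each non-empty side has at least $k_\varepsilon$ orders at its quote.

**Lemma B.3.** *Let $m\le n$. From every state, the set $\mathcal T\cap\{a\ge a_0\}$ is accessible.*

*Proof.* First suppose that the spread is $j<m$, and take $[l,r]=[b_0,a_0]$, so that $N_0=0$. We show that $\{a\ge r,\ b\le l,\ a-b>j\}$ is accessible. Since $j<n$, we have $r\le n$ or $l\ge1$. By symmetry, assume $r\le n$.

Put $T=\varepsilon^{-2}$ and $x=C_1\log(1/\varepsilon)$. For large $C_1$, Lemma B.1 gives
$$
\mathbb P[\tau_x\le T,\ N_{\tau_x}\ge x]\le1/4 .
$$
As $u_j<1$, (B.4) gives $GY\le-c$ before $\tau_x$. Also, $Y_0\le C/\varepsilon$, and $Y\ge-Cx$ up to $\tau_x$. Hence $\mathbb E\tau_x\le C/\varepsilon$, and $\mathbb P[\tau_x>T]\le1/4$.

So with probability at least $1/2$, either $\zeta\le T$, or the quotes leave the window by time $T$ with $N<x$. In the latter case, force the $N$ market orders which clear the interior. This leads to the required set.

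After at most $m-1$ such steps, the spread is at least $m$ and $a\ge a_0$. Now put $r=a$ and $l=r-m$. If $l=0$, then $b=l$ already. If $l\ge1$, force the following orders.

- For $p=r,r-1,\dots,l+2$ in turn: a buy limit order at $p-2$, a sell limit order at $p-1$, and a sell market order. Each triple adds one sell order at $p-1$, so the ask ends at $l+1$.
- Then $k_\varepsilon$ buy limit orders at $l$, followed by $m-1$ buy market orders.

The only net effect is the addition of $k_\varepsilon$ buy orders at $l$. If $r\le n$, the mirror sequence adds $k_\varepsilon$ sell orders at $r$. The resulting state lies in $\mathcal T$. ∎

The next lemma includes the critical case, in which $G_0Y=G_0Y'=0$.

**Lemma B.4.** *Let $u_m\le1\le v_m$. From any state in $\mathcal T$ with $a_0=r\le n$, the set $\{a>r\}$ is accessible.*

*Proof.* Use the window $[l,r]=[b_0,a_0]$. Put $x=\varepsilon^{-1/4}$, $R=\varepsilon^{-1/2}$ and $S=\tau_x\wedge\varepsilon^{-2}$. Before $S$, (B.4) gives
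$$
GY\le-\varepsilon\rho_-Y_++C\varepsilon^{3/4},\qquad GY'\ge-\varepsilon\rho_+Y'_+-C\varepsilon^{3/4},
$$
the second inequality applying when $l\ge1$. Define
$$
\psi=(Y'_+)^2,\qquad\chi=(R+Y)^{-\gamma},
$$
where the constant $\gamma\ge1$ will be chosen below. If $l=0$, take $\psi=1$ instead. Up to time $S$, we have $Y\ge-Cx\ge-R/2$, so $\chi$ is well defined.

*Drift of $\psi$.* If $l=0$ or $Y'\le0$, then $G\psi\ge0$. Let $Y'=y>0$. By convexity, the increment of $\psi$ at any jump is at least its linear approximation. A sell market order lowers $Y'$ by at least a positive constant, so for this jump the excess is at least $c\min(y,1)$. Hence
$$
G\psi\ge-2\varepsilon\rho_+y^2-C\varepsilon^{3/4}y+c\min(y,1).
$$
For $y\le1$, the last term dominates the middle one. For $y>1$, use $C\varepsilon^{3/4}y\le\varepsilon y^2+C^2\varepsilon^{1/2}$. In all cases,
$$
G\psi\ge-(2\rho_++1)\,\varepsilon\psi .
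$$

*Drift of $\chi$.* As a function of $Y$, $\chi$ is decreasing and convex, with a decreasing second derivative. A buy market order lowers $Y$ by at least $w$. So the same argument gives
$$
\frac{G\chi}{\chi}\ge\gamma\,\frac{\varepsilon\rho_-Y_+-C\varepsilon^{3/4}}{R+Y}+\frac{\theta w^2\gamma(\gamma+1)}{2(R+Y)^2}\ge\gamma\varepsilon\,(c-C\varepsilon^{1/4}),
$$
with $c,C$ independent of $\gamma$. The last step uses the first term if $Y\ge R$ and the second term if $Y<R$. Fix $\gamma$ so large that
$$
G\chi\ge(2\rho_++2)\,\varepsilon\chi
$$
for small $\varepsilon$.

*The product.* Every event adds or removes one order, and the weights of an order in $Y$ and $Y'$ have weakly opposite signs. Therefore $\psi$ and $\chi$ never jump in opposite directions, and
$$
G(\psi\chi)\ge\chi\,G\psi+\psi\,G\chi\ge\varepsilon\psi\chi .
$$
So $e^{-\varepsilon t}\psi\chi$, stopped at $S$, is a bounded submartingale.

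Initially, $\psi\chi\ge c\varepsilon^\gamma$. Up to time $S$, $\psi\chi\le C\varepsilon^{-2}$. At a downward exit, $\psi=0$. Optional stopping now yields
$$
c\varepsilon^{\gamma}\le C\varepsilon^{-2}\Big(\mathbb P[a_S>r\text{ or }S=\zeta]+\mathbb P[N_S\ge x]+e^{-1/\varepsilon}\Big).
$$
By Lemma B.1, $\mathbb P[N_S\ge x]$ is smaller than any power of $\varepsilon$. The first probability is thus at least $c\varepsilon^{\gamma+2}$. ∎

### Proof of the Theorem

**Ad (i).** Assertion (a) follows from Lemma B.2 and (B.2), with $t=e^{c/\varepsilon}$ for a sufficiently small $c$.

For (b), let $\nu$ be the hitting time of $\mathcal T$, and put $l=b_\nu$. By Lemma B.3 and fact 3, $\nu\le\varepsilon^{-C}$ with probability tending to one. Restart the process at $\nu$, and put $T=e^{c/\varepsilon}$ and $x=c_0/\varepsilon$. By Lemma B.2 with $k=k_\varepsilon$, and by (B.2) applied from the original time zero, $\tau_x>T$ with probability tending to one. This proves the confinement.

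For an interior price $p$,
$$
A^p_{T\wedge\tau_x}=\int_0^{T\wedge\tau_x}\Big(\kappa_{p-b_s}\mathbf 1[b_s<p]-\theta\,\mathbf 1[a_s=p]-\varepsilon\rho A^p_s\Big)\,ds+\text{martingale}.
\tag{B.6}
$$
The left-hand side is $O(1/\varepsilon)$, and the martingale has variance $O(T)$. By Lemma B.1, the cancellation term has expectation $O(\varepsilon T)$. The same holds for $B^p$.

After division by $T$, the occupation fractions of the quotes thus satisfy (A.4) up to errors tending to zero in probability. By Lemma A.4, they converge to (2). Changing the ends of the period by $\varepsilon^{-C}=o(T)$ does not affect the limit.

For (c), start from a state with $|\Xi|\le M/\varepsilon$. At most $M/\varepsilon$ forced market orders empty the book. A trial of duration $M/\varepsilon$ therefore succeeds with probability at least $e^{-C/\varepsilon}$. At the end of a trial, $\mathbb E|\Xi|\le C/\varepsilon$. Since $G|\Xi|\le-\Lambda$ when $|\Xi|>M/\varepsilon$, the next trial can begin after an expected time at most $C/\varepsilon$. The expected time to empty the book is thus at most $e^{C/\varepsilon}$, and Markov's inequality gives (c) with a larger $C$.

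**Ad (ii).** Let $u_m\le1\le v_m$. By Lemmas B.3 and B.4, a higher ask is accessible from every state with $a\le n$. After at most $n$ such steps, $a=n+1$, and one forced buy limit order gives $b=n$. So $\{b=n\}$ is accessible from every state, and fact 3 applies. The second assertion follows by reflection. ∎

## Appendix C. Proof of Theorem 3.4

Here $G=G_0$, the total jump rate is bounded, and (B.3) holds in all states.

**The width is at most $m$.** Fix $l\ge0$ with $r=l+m\le n$, and let $Y$ be the functional of the window $[l,r]$. By Lemma A.2 (ii) and (B.3), there is $\eta>0$ such that $e^{-\eta Y}$ is a supermartingale as long as $a\le r$, wherever the bid is.

Consider any state with $b\le l$. With probability at least $c$, the next event is a sell limit order at $b+1$. After it, $a\le r$ and $Y\ge w$, since no buy order present has a non-zero weight. As $Y\le0$ when $a>r$, the ask then never exceeds $r$ with probability at least $1-e^{-\eta w}$.

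Let $\Omega_l$ be the event that $a_t\le l+m$ for all large $t$. We have shown that its conditional probability, given the history up to $t$, is at least $c$ whenever $b_t\le l$. By Lévy's zero-one law, $\Omega_l$ occurs almost surely on $\{\liminf b_t\le l\}$. For $l+m>n$, it occurs trivially. Hence
$$
\limsup a_t-\liminf b_t\le m\quad\text{almost surely.}
$$

**The width is at least $m$.** Fix a window of width $j\le m$ and an integer time, and work on the event that the quotes are in the window from that time on. There are only countably many such events. Lemma B.1 with $x=\sqrt t$ and the Borel–Cantelli lemma give $N_t=o(t)$ almost surely on this event. The martingale part of any linear functional is also $o(t)$ almost surely, because its jumps and their rates are bounded.

Suppose that $j<m$. By symmetry, we may assume $r\le n$. Lemma A.2 then gives $Y_t/t\to u_j-1<0$, which contradicts $Y_t\ge-CN_t$. So the event has probability zero.

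**The occupation fractions.** For $j=m$, divide the analogues of (B.6) for $A^p$ and $B^p$ by $t$. Every limit point of the occupation fractions then solves (A.4). By Lemma A.4, they converge to (2). ∎
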